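# Greedy Hypervolume Maximization Converges to the Entire Pareto Front with Optimal Worst-Case Order, without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** HV-ISOOMOO algorithms approximate a Pareto front by repeatedly adding a point with the largest hypervolume improvement. Under perfect singleobjective optimization, Marescaux and Auger proved that the optimality gap $E_n$ after $n$ meta-iterations is $O(1/n)$ on convex biobjective fronts and $O(1/n^c)$, $c\le 1$, on bilipschitz ones. We assume only that the region between the front and the reference point is compact with positive volume, and we write $A$ for the volume of its bounding box. For two objectives and perfect singleobjective optimization, we prove that the first $2k-1$ points have at least the hypervolume of the best $k$ points, that $2k-1$ cannot be lowered, and that $E_n\le A/n$. If, in addition, the front has nonzero slope on a set of positive measure, then $E_n=\Theta(1/n)$ and $E_{2n}/E_n\to1/2$. The upper limit of the ratio of $E_n$ to the gap of the best $n$ points then lies between $1/(2\ln^22)$ and $9/8$, and both constants are sharp. For $m\ge2$ objectives and singleobjective runs that reach a fraction $\alpha$ of the largest improvement, we prove $E_n\le 6\sqrt m\,A\,(\alpha n)^{-1/(m-1)}$. For $\alpha=1$, the worst-case gap is within a universal factor of the best possible for all $n$ and $m$.

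**Key words.** multiobjective optimization, hypervolume, greedy algorithm, speed of convergence, Pareto front

**AMS subject classifications.** 90C29, 90C30

## 1. Introduction

When objectives conflict, an optimizer has to approximate a whole set of compromises, the Pareto front. If the budget is not known in advance, the approximation should be good whenever the run is stopped. A natural strategy is to keep all points found so far and to add the one that increases the hypervolume most. Marescaux and Auger [7] formalized this strategy as HV-ISOOMOO. Its quality is measured by the optimality gap $E_n$, the hypervolume that is still missing after $n$ points. The benchmark is $E_n^*$, the smallest gap of any $n$ points.

For two objectives and perfect singleobjective optimization, [7] proves $E_n=O(1/n)$ on convex fronts. On $(L_{\min},L_{\max})$-bilipschitz fronts it proves $E_n=O(1/n^c)$ with $c=-\log_2(1-L_{\min}/(2L_{\max}))$. This exponent is below one whenever $L_{\min}<L_{\max}$, and it is about $0.07$ when their ratio is ten. The same paper shows that $E_{2n}/E_n\to1/2$ on bilipschitz fronts with a Hölder continuous derivative. It leaves open whether nonconvex fronts can slow the convergence below $1/n$, the order which no algorithm can beat on a wide class of fronts [8].

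Other known results concern different quantities or algorithms. Submodularity gives the greedy set a fraction $1-1/e$ of the best hypervolume [10, 4], which does not by itself bound $E_n/E_n^*$. Optimal biobjective sets have been studied through their limit density on smooth fronts [1] and their multiplicative approximation ratio [2]. For $m$ objectives, Zhang [12] obtains a gap $O(n^{-1/(m+1)})$ with random scalarizations, and a lower bound $\Omega(n^{-1/(m-1)})$ for arbitrary sets on a particular front.

In this paper we remove the regularity assumptions of [7], keeping only a compactness condition, and we compare the greedy sets directly with the optimal ones. The first two results are for two objectives and perfect singleobjective optimization.

- **At every iteration**, $E_{2k-1}\le E_k^*$, and the index $2k-1$ is optimal (Theorem 4.1). Hence $E_n=O(1/n)$ on every front, including disconnected ones. This answers the question of [7].
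- **Asymptotically**, $nE_n$ lies between $M^2/2$ and $9M^2/16$, where $M=\int\sqrt{|f'|}$ and $f$ describes the part of the front that dominates the reference point. If $M>0$, then $\limsup E_n/E_n^*\le9/8$, which is sharp, and $E_{2n}/E_n\to1/2$ (Theorem 4.5).
- **For $m$ objectives**, the worst-case normalized gap has order $\min\{1,\sqrt m\,n^{-1/(m-1)}\}$, both for greedy and for optimal sets. The upper bound extends to inexact singleobjective optimization (Theorem 4.6).

Several tools come from earlier work. The decomposition into gap regions is that of [7]. Thresholding a tree of subdivisions is standard in adaptive approximation [3]. Deriving a rate from a one-step inequality is the method used for greedy quantization in [6]. Proposition 3.6 uses random chains, as in Lubell's proof of Sperner's theorem [5]. Related volume bounds are given in [9] for subsets of the cube that meet every chain in a short set, and in [11] for order-convex sets of small width.

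Section 2 fixes the setting, and Section 3 gathers results on gap regions and optimal sets. Section 4 contains the convergence theorems. The examples that establish sharpness for two objectives are in Appendix A.

**Notations and conventions.** Inequalities between vectors are componentwise, and $[z,z']$ is the box with corners $z\le z'$. A vector is *positive* if all its coordinates are. A set $D\subset\mathbb R_+^m$ is a *down-set* if $[0,z]\subset D$ for all $z\in D$. Lebesgue measure is denoted by $\lambda$, and $x_+=\max(x,0)$.

## 2. Background, algorithm framework and assumptions

### 2.1. The hypervolume and the optimality gap

We minimize $F:\Omega\to\mathbb R^m$, $m\ge2$, with a reference point $r$. We represent an objective vector $u\le r$ by $z=r-u$, so that larger is better. Other objective vectors contribute no hypervolume and are represented by $0$. The region between the front and the reference point becomes the down-set
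$$D=\{z\in\mathbb R_+^m:\ z\le r-F(X)\text{ for some }X\in\Omega\}.$$
For a finite set $S\subset D$, put $D(S)=\bigcup_{z\in S}[0,z]$ and $\mathrm{HV}(S)=\lambda(D(S))$. The hypervolume improvement of $z$ and its maximum are
$$\mathrm{HVI}(z,S)=\lambda([0,z]\setminus D(S)),\qquad \gamma(S)=\sup_{z\in D}\mathrm{HVI}(z,S).$$
The *optimality gap* of $S$ is $\lambda(D)-\mathrm{HV}(S)$. We write $E_k^*$ for its infimum over sets of at most $k$ points.

### 2.2. HV-ISOOMOO and greedy sequences

At meta-iteration $n$, an HV-ISOOMOO algorithm runs a singleobjective optimizer on a criterion with the same maximizers as the hypervolume improvement, and stores the resulting point $v_n$. Put
$$S_n=\{v_1,\dots,v_n\},\qquad E_n=\lambda(D)-\mathrm{HV}(S_n),\qquad \delta_n=E_{n-1}-E_n .$$

**Definition 2.1.** The sequence $(v_n)$ has *accuracies* $\alpha_n\in[0,1]$ if $\delta_n\ge\alpha_n\gamma(S_{n-1})$ for all $n\ge1$. It is *greedy* if this holds with all $\alpha_n=1$.

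Greedy sequences are those produced under the perfect singleobjective optimization of [7, Assumption 2.3]. Ties may be broken arbitrarily. Since $\gamma(S)$ cannot increase when $S$ grows, every greedy sequence satisfies
$$\delta_1\ge\delta_2\ge\cdots.\tag{2.1}$$

### 2.3. Assumption on the Pareto front

The following assumption is in force throughout.

**Assumption 2.2.** The set $D$ is compact and $\lambda(D)>0$.

It holds, for example, if $F(\Omega)$ is compact and some feasible vector is strictly smaller than $r$ in every objective. It also covers the convex and bilipschitz fronts of [7].

Under this assumption, the maximal points of $D$ represent the part of the Pareto front that weakly dominates $r$, and $\lambda(D)$ is the hypervolume of the front. The extrema defining $\gamma(S)$ and $E_k^*$ are attained. If $S$ has a positive gap, then $\gamma(S)>0$ and every maximizer of $\mathrm{HVI}(\cdot,S)$ is a positive maximal point of $D$. Maximizing over $D$ is therefore the same as maximizing over feasible vectors.

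We put $a_i=\max_{z\in D}z_i$ and $A=a_1\cdots a_m$. Rescaling the coordinates multiplies all volumes by a common factor, so we may take $a_i=1$ when convenient.

For $m=2$, write $a=a_1$, $b=a_2$ and $\varphi(x)=\max\{y:(x,y)\in D\}$ for $x\in[0,a]$. The function $\varphi$ is nonincreasing, hence differentiable almost everywhere. Define
$$s(x)=\sqrt{-\varphi'(x)},\qquad M=\int_0^a s(x)\,dx .$$
Then $\int_0^a s^2\le b$. If the front is the graph of a function $f$, then $M$ is the integral of $\sqrt{|f'|}$ over the part that dominates $r$. It is positive as soon as this part contains an arc on which $f$ is strictly decreasing and either convex or bilipschitz.

## 3. Preliminary results

We take $m=2$ in Subsections 3.1 and 3.2.

### 3.1. Gap regions and their children

Let $S$ consist of points $(x_i,y_i)$ with $y_i=\varphi(x_i)$ and $0<x_1<\dots<x_k\le a$. Put $(x_0,y_0)=(0,b)$ and $(x_{k+1},y_{k+1})=(a,0)$. For $1\le i\le k+1$, the $i$-th *gap region* of $S$ is
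$$C=\{z\in D:\ z_1>x_{i-1},\ z_2>y_i\}=\{(x,y):\ x_{i-1}<x\le x_i,\ y_i<y\le\varphi(x)\}.$$
It has *corner* $c=(x_{i-1},y_i)$, *interval* $(x_{i-1},x_i]$, *width* $w=x_i-x_{i-1}$ and *height* $h=y_{i-1}-y_i$. The widths sum to $a$ and the heights to $b$.

The gap regions partition the positive points of $D\setminus D(S)$. For $z\in C$ we have $\mathrm{HVI}(z,S)=(z_1-c_1)(z_2-c_2)$. The maximum of this product over $C$ is the *gain* $g(C)$, with $g(\emptyset)=0$.

Consider a greedy sequence. Every nonempty gap region $C$ of a set $S_n$ eventually receives a point: until it does, each improvement is at least $g(C)>0$, and the improvements sum to at most $A$. The first point $v$ that it receives *fills* $C$, and its improvement equals $g(C)$. The region is then replaced by its two *children* $C^L$ and $C^R$, with corners $(c_1,v_2)$ and $(v_1,c_2)$. Since $v$ is maximal in $D$,
$$C=\big((c_1,v_1]\times(c_2,v_2]\big)\ \sqcup\ C^L\ \sqcup\ C^R.\tag{3.1}$$

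**Lemma 3.1.** *For every gap region and every $\beta\in(0,1)$, we have $\lambda(C)\le\beta^{-1}g(C)^{1-\beta}(wh)^\beta$.*

*Proof.* The vertical section of $C$ at abscissa $c_1+\xi$ has length at most $\min(h,g(C)/\xi)\le h^\beta(g(C)/\xi)^{1-\beta}$. Integrate over $\xi\in(0,w]$. ∎

Differentiability at a single point is enough to make small gap regions around that point almost triangular.

**Lemma 3.2.** *Let $x\in(0,a)$ be a point where $\varphi$ is differentiable and $s=s(x)>0$. Let $(C_j)$ be gap regions, of arbitrary sets, whose intervals $(l_j,l_j+w_j]$ contain $x$. If $\lambda(C_j)\to0$, then*
$$w_j\to0,\qquad \lambda(C_j)\sim\tfrac12s^2w_j^2,\qquad g(C_j)\sim\tfrac14s^2w_j^2 .$$
*Moreover, every point achieving the gain of $C_j$ has abscissa $l_j+(\frac12+o(1))w_j$.*

*Proof.* Fix a small $\eta>0$. Because $\varphi'(x)<0$, both integrals
$$\int_{x-\eta}^x(\varphi-\varphi(x))\qquad\text{and}\qquad\int_x^{x+\eta}(\varphi-\varphi(x+\eta))$$
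are positive. If $w_j\ge2\eta$, then $\lambda(C_j)$ is at least one of them. Hence $w_j\to0$.

For large $j$ we thus have $l_j+w_j<a$, so the corner of $C_j$ has ordinate $\varphi(l_j+w_j)$. Differentiability at $x$ gives, uniformly in $\theta\in[0,1]$,
$$\varphi(l_j+\theta w_j)-\varphi(l_j+w_j)=s^2w_j\,(1-\theta+o(1)).$$
Integration gives the area. The improvement of the point of the graph at $l_j+\theta w_j$ is $s^2w_j^2(\theta(1-\theta)+o(1))$, which gives the other claims. ∎

### 3.2. The gap of optimal sets

**Proposition 3.3.** *For two objectives and all $k\ge1$, we have $E_k^*\le A/(2k)$.*

*Proof.* Take $a=b=1$. Complete the graph of $\varphi$ by vertical segments to a monotone curve in $D$ from $(0,1)$ to $(1,0)$. Parametrize it as $(x(u),y(u))$ with $u=x+1-y\in[0,2]$. Both coordinates are Lipschitz, and
$$\psi:=x'\in[0,1],\qquad -y'=1-\psi,\qquad \int_0^2\psi=1 .$$
For $z\in D$, the points of the curve that are $\ge z$ form a nonempty parameter interval $[u_1,u_2]$, where
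$$u_1=\min\{u:x(u)\ge z_1\},\qquad u_2=\max\{u:y(u)\ge z_2\}.$$
The maps $z_1\mapsto u_1$ and $z_2\mapsto u_2$ send Lebesgue measure on $[0,1]$ to $\psi\,du$ and $(1-\psi)\,du$, respectively.

Let $\ell=2/k$. Choose the $k$ points with parameters $\theta+j\ell$, $0\le j<k$, where $\theta$ is uniform on $[0,\ell)$. They miss $[u_1,u_2]$ with probability $(1-(u_2-u_1)/\ell)_+$. Extend $\psi$ with period $2$. The expected gap is at most
$$\int_0^2\!\!\int_0^\ell\psi(u)\big(1-\psi(u+\xi)\big)\Big(1-\frac\xi\ell\Big)\,d\xi\,du=\frac\ell2-\frac1{2\ell}\int_0^2\Big(\int_u^{u+\ell}\psi\Big)^2du ,$$
where the identity follows by expanding the square and using periodicity. The function $u\mapsto\int_u^{u+\ell}\psi$ has integral $\ell$ over $[0,2]$, so its square has integral at least $\ell^2/2$. The expected gap is therefore at most $\ell/4=1/(2k)$. ∎

The density proportional to $s$ in the next proof is the one found for smooth fronts in [1].

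**Proposition 3.4.** *For two objectives, $nE_n^*\to M^2/2$.*

*Proof.* Choose optimal sets consisting of at most $n$ positive maximal points. Let $C_n(x)$ be the gap region whose interval contains $x$, and let $w_n(x)$ be its width. By the Cauchy–Schwarz inequality,
$$\sqrt{(n+1)E_n^*}\ \ge\ \sum_C\sqrt{\lambda(C)}\ =\ \int_0^a\frac{\sqrt{\lambda(C_n(x))}}{w_n(x)}\,dx .$$
Proposition 3.3 gives $E_n^*\to0$. By Lemma 3.2, the integrand tends to $s(x)/\sqrt2$ wherever $s(x)>0$. Fatou's lemma yields $\liminf nE_n^*\ge M^2/2$.

Conversely, consider the $q$ gap regions defined by the abscissas $ia/q$, $0<i<q$, and put $M_q=\sum_i\sqrt{w_ih_i}>0$. This is the integral of the step function equal to $\sqrt{h_i/w_i}$ on the $i$-th interval. These step functions have $L^2$ norm $\sqrt b$ and converge almost everywhere to $s$. By uniform integrability, $M_q\to M$.

Apply Proposition 3.3 to the translated closure of each nonempty region, with $\lceil n\sqrt{w_ih_i}/M_q\rceil$ points. Together with the separating points, this uses at most $n+2q$ points and leaves a gap of at most $M_q^2/(2n)$. Hence $\limsup nE_n^*\le M_q^2/2$ for every $q$. ∎

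### 3.3. Lower bounds on the largest hypervolume improvement

We return to arbitrary $m\ge2$. The first bound is the basic inequality of [10].

**Lemma 3.5.** *If a finite set $S\subset D$ has optimality gap $E$, then $E-E_k^*\le k\,\gamma(S)$ for all $k\ge1$.*

*Proof.* Adding the points of an optimal $k$-point set to $S$ leaves a gap of at most $E_k^*$. Each of them adds at most $\gamma(S)$. ∎

The second bound does not refer to optimal sets. Put
$$K_m=(m-1)\,\Gamma(1-1/m)^m\,\frac{m^{m-1}e^{-(m-1)}}{(m-1)!}.$$

**Proposition 3.6.** *Suppose that all $a_i=1$. Every finite set $S\subset D$ has optimality gap at most $K_m\gamma(S)^{1/m}$. Moreover, $K_2=2\pi/e$ and $K_m\le3.41\sqrt{m-1}$.*

*Proof.* Let $G=D\setminus D(S)$. If $z\le z'$ both belong to $G$, then $[z,z']\subset G$, and so
$$\lambda([z,z'])\le\mathrm{HVI}(z',S)\le\gamma(S).\tag{3.2}$$

Let $Y_1,\dots,Y_m$ be independent standard exponential variables, so that $(e^{-Y_i})_i$ is uniform on the unit cube. Write $Y=R\theta$ with $R=\sum_iY_i$. Then $R$ is independent of $\theta$ and has density $\xi^{m-1}e^{-\xi}/(m-1)!$.

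For fixed $\theta$, the curve $z(\xi)=(e^{-\xi\theta_i})_i$ is decreasing, so $I_\theta=\{\xi\ge0:z(\xi)\in G\}$ is an interval. For $\xi_1<\xi_2$ in $I_\theta$, Hölder's inequality and (3.2) give
$$\Big(\prod_i\theta_i\Big)^{1/m}\int_{\xi_1}^{\xi_2}e^{-\xi/m}d\xi\ \le\ \prod_i\Big(\int_{\xi_1}^{\xi_2}\theta_ie^{-\xi\theta_i}d\xi\Big)^{1/m}=\lambda\big([z(\xi_2),z(\xi_1)]\big)^{1/m}\le\gamma(S)^{1/m}.$$
The function $\xi^{m-1}e^{-\xi(m-1)/m}$ is largest at $\xi=m$. Therefore
$$\mathbb P(R\in I_\theta\mid\theta)\le\frac{m^{m-1}e^{-(m-1)}}{(m-1)!}\,\gamma(S)^{1/m}\prod_i\theta_i^{-1/m}.$$
By independence,
$$\Gamma(1-1/m)^m=\mathbb E\prod_iY_i^{-1/m}=\mathbb E[R^{-1}]\;\mathbb E\prod_i\theta_i^{-1/m},\qquad \mathbb E[R^{-1}]=\frac1{m-1}.$$
Averaging over $\theta$ gives $\lambda(G)\le K_m\gamma(S)^{1/m}$.

Finally, Jensen's inequality gives $\Gamma(1-1/m)^m=(\mathbb EY_1^{-1/m})^m\le(\mathbb EY_1^{-1/2})^2=\pi$. Stirling's lower bound shows that the last factor of $K_m$ is at most $e/\sqrt{2\pi(m-1)}$. Hence $K_m\le e\sqrt{\pi/2}\,\sqrt{m-1}\le3.41\sqrt{m-1}$. ∎

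## 4. Convergence of HV-ISOOMOO

Subsections 4.1 and 4.2 deal with two objectives and perfect singleobjective optimization. Subsection 4.3 drops both restrictions.

### 4.1. Guaranteed speed of convergence for two objectives

The proof of the next theorem follows a competing set down the tree of gap regions. Each greedy point either separates the competitors or pays for one of them.

**Theorem 4.1.** *For two objectives, every greedy sequence satisfies*
$$E_{2k-1}\le E_k^*\qquad\text{for all }k\ge1 .$$
*For every $k\ge2$, there is a finite front on which $E_{2k-2}>E_k^*$, and the ratio $E_{2k-2}/E_k^*$ can be arbitrarily large.*

*Proof.* For a gap region $C$ of one of the sets $S_n$ and a finite set $P\subset D$, let $H_C(P)=\lambda(C\cap D(P))$. A point of $D$ lying above a point of $C$ belongs to $C$. Thus $H_C(P)$ depends only on $P\cap C$. We prove the following claim by induction on $k$, for all such $C$ at once.

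*Claim. If $|P\cap C|=k$, there are at most $(2k-1)_+$ indices $n$ with $v_n\in C$ whose improvements $\delta_n$ sum to at least $H_C(P)$.*

The case $k=0$ is trivial. Let $k\ge1$ and assume without loss of generality that $P\subset C$. Let $c$ be the corner of $C$ and $v$ the greedy point that fills it. We select the index of $v$, whose improvement is $g(C)$, and distinguish two cases.

Suppose first that neither child contains all of $P$. Let $k_L,k_R\le k-1$ be the numbers of points of $P$ in the two children. By (3.1),
$$H_C(P)\le g(C)+H_{C^L}(P)+H_{C^R}(P).$$
We apply the induction hypothesis to both children. Since $k_L+k_R\le k$ and $k_L,k_R\le k-1$, the number of indices used is at most $1+(2k_L-1)_++(2k_R-1)_+\le2k-1$.

Suppose next that $P\subset C^R$; the case $P\subset C^L$ is symmetric. Let $p$ be a point of $P$ with the largest second coordinate, and let $z\in C\cap D(P)$. Then $z_2\le p_2$. If $z_1\le p_1$, then $z$ lies in the rectangle $[c,p]$, whose area is at most $g(C)$. Otherwise $z_1>p_1>v_1$, where $v_1$ is here the first coordinate of $v$, and $z\in C^R\cap D(P\setminus\{p\})$. Hence
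$$H_C(P)\le g(C)+H_{C^R}(P\setminus\{p\}),$$
and the induction hypothesis gives at most $1+(2k-3)_+\le2k-1$ indices.

In both cases the indices are distinct by (3.1). This proves the claim.

Apply the claim to the only gap region of $S_0=\emptyset$ and to an optimal set $P$ of at most $k$ points. By (2.1), any $2k-1$ improvements sum to at most $\delta_1+\dots+\delta_{2k-1}=\mathrm{HV}(S_{2k-1})$. Thus $\mathrm{HV}(P)\le\mathrm{HV}(S_{2k-1})$. The statement on $E_{2k-2}$ is Proposition A.1. ∎

**Corollary 4.2.** *For two objectives, every greedy sequence satisfies, for all $n\ge1$,*
$$E_n^*\le E_n\le E^*_{\lceil n/2\rceil}\le\frac An .$$
*If the front is the graph of an $(L_{\min},L_{\max})$-bilipschitz function, then*
$$\frac{E_n}{\lambda(D)}\le\frac{2L_{\max}}{L_{\min}}\cdot\frac1n .$$

*Proof.* The first chain follows from Theorem 4.1 and Proposition 3.3.

In the bilipschitz case, $\varphi$ equals $b$ on some interval $[0,a-\Delta]$ and is bilipschitz on $[a-\Delta,a]$. There it decreases by $\Delta'\le L_{\max}\Delta$. Hence
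$$A-\lambda(D)\le\Delta\Delta'-\tfrac12L_{\min}\Delta^2\le\Delta\Delta'\Big(1-\frac{L_{\min}}{2L_{\max}}\Big).$$
Since $\Delta\Delta'\le A$, we get $\lambda(D)\ge AL_{\min}/(2L_{\max})$. ∎

The bilipschitz constants, which determine the exponent in [7, Corollary 4.3], thus affect only a multiplicative factor. On convex fronts the bound $A/n$ recovers the order of [7], but it does not improve the nonasymptotic constant obtained there.

### 4.2. Asymptotic behavior of the optimality gap

Fix a greedy sequence and suppose that $M>0$. By Proposition 3.4, all $E_n$ are positive, and hence so are all $\delta_n$. By Corollary 4.2, $E_n=\sum_{k>n}\delta_k$.

We study the improvements through a threshold $t>0$. Put
$$N(t)=\#\{n:\delta_n>t\},\qquad \Lambda(t)=\sum_n\min(\delta_n,t)=E_{N(t)}+tN(t),\qquad W(t)=\frac{\Lambda(t)}{\sqrt t}.$$
By (2.1), $\Lambda(t)\le E_n+nt$ for all $n\ge1$, with equality at $t=\delta_n$. Substituting $t=\theta^2/n^2$ gives
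$$nE_n=\max_{\theta>0}\big(\theta\,W(\theta^2/n^2)-\theta^2\big).\tag{4.1}$$
It therefore suffices to understand $W$ near zero.

For $x\in(0,a)$, let $C_t(x)$ be the gap region of $S_{N(t)}$ whose interval contains $x$. Its gain is at most $t$. Let $\rho_t(x)$ be its area divided by its width, so that $\int_0^a\rho_t=E_{N(t)}$. Define
$$\Phi_t(x)=\sqrt t\int_t^\infty\rho_\tau(x)\,\tau^{-2}\,d\tau .$$
Since $E_{N(\tau)}=\sum_{\delta_n\le\tau}\delta_n$, termwise integration shows that
$$W(t)=\int_0^a\Phi_t(x)\,dx.\tag{4.2}$$
Lemma 3.1 with $\beta=1/2$ gives $\rho_t(x)\le2\sqrt{th/w}$, where $w$ and $h$ are the dimensions of $C_t(x)$. As the heights sum to $b$, we get $\|\rho_t\|_{L^2}\le2\sqrt{tb}$. Minkowski's inequality then yields
$$\|\Phi_t\|_{L^2}\le4\sqrt b,\qquad W(t)\le4\sqrt A.\tag{4.3}$$
This bound will control the irregular parts of the front.

Let $\chi$ be the function on $(0,\infty)$ defined by
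$$\chi(\kappa)=\kappa+\frac1{2\kappa}\quad\text{for }\tfrac12\le\kappa\le1,\qquad \chi(2\kappa)=\chi(\kappa).$$
The function $\chi\circ\exp$ is continuous and periodic. Its maximum is $3/2$, and its mean over a period is
$$\frac1{\ln2}\int_{1/2}^1\chi(\kappa)\,\frac{d\kappa}\kappa=\frac1{\ln2}.$$

**Lemma 4.3.** *Let $\varphi$ be differentiable at $x\in(0,a)$. There are numbers $\kappa_t>0$ such that, as $t\to0$ and uniformly in $\sigma\in[1/4,1]$,*
$$\Phi_{\sigma t}(x)=s(x)\,\chi(\kappa_t/\sqrt\sigma)+o(1).$$

*Proof.* Suppose first that $s(x)=0$. The width $w$ of $C_t(x)$ is nonincreasing as $t\downarrow0$. If it tends to zero, then $h/w\to0$ and $\rho_t(x)\le2\sqrt{th/w}=o(\sqrt t)$. Otherwise, Lemma 3.1 with $\beta=1/4$ gives $\rho_t(x)=O(t^{3/4})$. In both cases $\rho_t(x)=o(\sqrt t)$. Since also $\rho_\tau(x)\le b$ for all $\tau$, it follows that $\Phi_t(x)\to0$.

Suppose now that $s=s(x)>0$. Every gap region whose interval contains $x$ is nonempty and is eventually filled. These regions therefore form an infinite chain $C^0\supset C^1\supset\cdots$, each a child of the preceding one, and their areas tend to zero. Let $g_j$, $w_j$ and $\rho^{(j)}$ be the gain, the width and the area-to-width ratio of $C^j$. Lemma 3.2 gives $w_{j+1}/w_j\to1/2$, and hence
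$$g_{j+1}/g_j\to\tfrac14,\qquad \rho^{(j)}\sim s\sqrt{g_j}.\tag{4.4}$$

By (2.1), $C_\tau(x)=C^i$ exactly when $g_i\le\tau<g_{i-1}$, with $g_{-1}=\infty$. Let $j=j(t)$ be the index corresponding to $\tau=t$, and put $\kappa_t=\sqrt{g_j/t}$. As $t\to0$, we have $j\to\infty$ and $1/2-o(1)\le\kappa_t\le1$. Moreover,
$$\Phi_t(x)=\sqrt t\,\rho^{(j)}\Big(\frac1t-\frac1{g_{j-1}}\Big)+\sqrt t\sum_{i<j}\rho^{(i)}\Big(\frac1{g_i}-\frac1{g_{i-1}}\Big).$$
By (4.4), the first term equals $s(\kappa_t-1/(4\kappa_t))+o(1)$. The $i$-th summand is equivalent to $3s/(4\sqrt{g_i})$, so the ratio of consecutive summands tends to $2$. The sum is thus equivalent to twice its last term, that is, to $3s/(4\sqrt{g_j})$. Consequently,
$$\Phi_t(x)=s\Big(\kappa_t+\frac1{2\kappa_t}\Big)+o(1)=s\,\chi(\kappa_t)+o(1).$$

For small $t$ and $\sigma\in[1/4,1]$, the difference $d=j(\sigma t)-j(t)$ belongs to $\{0,1,2\}$. By (4.4), $\kappa_{\sigma t}=(1+o(1))\,2^{-d}\kappa_t/\sqrt\sigma$, uniformly in $\sigma$. The periodicity and uniform continuity of $\chi\circ\exp$ complete the proof. ∎

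**Proposition 4.4.** *As $t\to0$,*
$$\limsup W(t)\le\tfrac32M,\qquad W(t/4)-W(t)\to0,\qquad \liminf W(t)\le\frac M{\ln2}\le\limsup W(t).$$

*Proof.* By Lemma 4.3, the three functions
$$\big(\Phi_t-\tfrac32s\big)_+,\qquad \Phi_{t/4}-\Phi_t,\qquad \frac1{\ln4}\int_{1/4}^1\Phi_{\sigma t}\,\frac{d\sigma}\sigma-\frac s{\ln2}$$
tend to zero almost everywhere. They are bounded in $L^2(0,a)$ by (4.3), so they tend to zero in $L^1(0,a)$. By (4.2), this gives the first two claims. It also shows that the average of $W$ over $[t/4,t]$ with respect to $d\tau/\tau$ tends to $M/\ln2$, which gives the third. ∎

**Theorem 4.5.** *For two objectives, every greedy sequence satisfies*
$$\frac{M^2}2\ \le\ \liminf_{n\to\infty}nE_n\ \le\ \frac{M^2}{4\ln^22}\ \le\ \limsup_{n\to\infty}nE_n\ \le\ \frac{9M^2}{16}.\tag{4.5}$$
*None of these four inequalities holds for all fronts with a better constant. In particular, $E_n=o(1/n)$ if $M=0$. If $M>0$, then $E_n=\Theta(1/n)$ and*
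$$\frac1{2\ln^22}\le\limsup_{n\to\infty}\frac{E_n}{E_n^*}\le\frac98,\qquad \lim_{n\to\infty}\frac{E_{2n}}{E_n}=\frac12.\tag{4.6}$$

*Proof.* If $M=0$, Corollary 4.2 and Proposition 3.4 give $nE_n\to0$. Let $M>0$. The first inequality in (4.5) follows from $E_n\ge E_n^*$ and Proposition 3.4.

By (4.3), the maximum in (4.1) can be restricted to $\theta\le4\sqrt A$. The arguments of $W$ are then at most $16A/n^2$. Proposition 4.4 gives
$$\limsup nE_n\le\max_{\theta>0}\big(\tfrac32M\theta-\theta^2\big)=\tfrac9{16}M^2$$
and
$$|2nE_{2n}-nE_n|\le4\sqrt A\sup_{t\le16A/n^2}|W(t/4)-W(t)|\longrightarrow0 .$$
As $\liminf nE_n>0$, the latter implies $E_{2n}/E_n\to1/2$.

We turn to the two middle inequalities. Suppose that $0<B<\liminf nE_n$. Since $N(t)\to\infty$, for small $t$ we have
$$\Lambda(t)\ge B/N(t)+tN(t)\ge2\sqrt{Bt}.$$
Thus $2\sqrt B\le\liminf W\le M/\ln2$. Suppose instead that $B>\limsup nE_n$. Taking $n=\lceil\sqrt{B/t}\,\rceil$ in $\Lambda(t)\le E_n+nt$ gives $M/\ln2\le\limsup W\le2\sqrt B$. This proves (4.5).

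Dividing by $\lim nE_n^*=M^2/2$ gives the bounds in (4.6). The optimality of the constants is Proposition A.2. ∎

Numerically, $1/(2\ln^22)\approx1.04$. On every front with $M>0$, the greedy gap thus eventually exceeds the optimal gap by at most $12.5\%+o(1)$, and it exceeds it by more than $4\%$ infinitely often. The limit in (4.6) extends [7, Theorem 4.10] from bilipschitz fronts with a Hölder continuous derivative to all fronts with $M>0$.

### 4.3. More objectives and imperfect singleobjective optimization

**Theorem 4.6.** *Let $m\ge2$ and $n\ge1$. Every sequence with accuracies $(\alpha_k)$ such that $\alpha_1+\dots+\alpha_n>0$ satisfies*
$$E_n\le6\sqrt m\,A\,(\alpha_1+\dots+\alpha_n)^{-1/(m-1)}.\tag{4.7}$$
*Conversely, for $D=\{z\in[0,1]^m:\sum_iz_i\le m/2\}$, for which $A=1$,*
$$E_n^*\ge\tfrac1{15}\min\{1,\sqrt m\,n^{-1/(m-1)}\}.\tag{4.8}$$

*Proof.* For (4.7), take all $a_i=1$ and assume that $E_n>0$. Proposition 3.6 gives $\delta_k\ge\alpha_k(E_{k-1}/K_m)^m$. By convexity of $x\mapsto x^{1-m}$, for $k\le n$,
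$$E_k^{1-m}-E_{k-1}^{1-m}\ge(m-1)E_{k-1}^{-m}\,\delta_k\ge(m-1)\,\alpha_kK_m^{-m}.$$
Summing over $k$ yields
$$E_n\le K_m\Big(\frac{K_m}{m-1}\Big)^{1/(m-1)}(\alpha_1+\dots+\alpha_n)^{-1/(m-1)}.$$
For $m=2$ the prefactor is $4\pi^2/e^2<6$. For $m\ge3$ it is at most $3.41\,(3.41/\sqrt2)^{1/2}\sqrt{m-1}<6\sqrt m$.

For (4.8), consider the slab $T_d=\{z\in D:\sum_iz_i\ge m/2-d\}$. A sum of $m$ independent uniform variables on $[0,1]$ has variance $m/12$ and a unimodal density that is symmetric about $m/2$. Chebyshev's inequality gives $\lambda(T_{\sqrt m/2})\ge1/3$. By unimodality,
$$\lambda(T_d)\ge\frac{2d}{3\sqrt m}\qquad\text{for }0<d\le\sqrt m/2 .$$
For $z\in D$, the set $[0,z]\cap T_d$ lies in a simplex of volume $d^m/m!$. Hence
$$E_n^*\ge d\Big(\frac2{3\sqrt m}-\frac{n\,d^{m-1}}{m!}\Big).$$
Choose $d=\min\{\sqrt m/2,\ (m/5)\,n^{-1/(m-1)}\}$. Stirling's lower bound gives
$$\frac{n\,d^{m-1}}{m!}\le\frac{(m/5)^{m-1}}{m!}\le\Big(\frac e5\Big)^{m-1}\frac e{m\sqrt{2\pi m}}\le\frac1{3\sqrt m}.$$
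Thus $E_n^*\ge d/(3\sqrt m)$, which implies (4.8). ∎

Since $E_n\le A$ always holds, the worst-case value of $E_n/A$ for greedy sequences is within a factor $90$ of that of $E_n^*/A$, for all $n$ and $m$. The exponent in (4.8) is that of [12]; the point of (4.8) is the matching dependence on $m$. Note also that (4.7) allows individual runs to fail completely, with $\alpha_k=0$.

On a fixed front, one can compare asymptotic constants as well.

**Proposition 4.7.** *Let $m\ge2$ and $\nu>0$. If all accuracies are at least $\alpha>0$, then*
$$\limsup_{n\to\infty}n^\nu E_n\le\alpha^{-\nu}(1+\nu)^{1+\nu}\limsup_{n\to\infty}n^\nu E_n^* .$$

*Proof.* We may assume that all $E_n$ are positive and that the right-hand side is finite. Let $B>\limsup n^\nu E_n^*$ and $k_n=\lceil((1+\nu)B/E_n)^{1/\nu}\rceil$. By (4.7), $k_n\to\infty$, so $E^*_{k_n}\le E_n/(1+\nu)$ for large $n$. Lemma 3.5 then gives $\delta_{n+1}\ge\alpha\nu E_n/((1+\nu)k_n)$. By convexity,
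$$E_{n+1}^{-1/\nu}-E_n^{-1/\nu}\ge\frac\alpha{(1+\nu)\,k_nE_n^{1/\nu}}\longrightarrow\frac\alpha{(1+\nu)^{1+1/\nu}B^{1/\nu}} .$$
Sum over $n$ and let $B$ decrease to $\limsup n^\nu E_n^*$. ∎

For $\alpha=1$ and $\nu=1/(m-1)$, the factor is $(m/(m-1))^{m/(m-1)}=1+O(1/m)$.

## 5. Conclusion

Under Assumption 2.2, the speed of HV-ISOOMOO does not rely on convexity or smoothness. With two objectives and perfect singleobjective optimization, $2k-1$ meta-iterations match the best $k$ points on every front. When $M>0$, the gap is asymptotically at most $9/8$ times the optimal one. With $m$ objectives, the worst-case gap has the optimal order in both $n$ and $m$, and a constant accuracy $\alpha$ changes the bound only by a factor $\alpha^{-1/(m-1)}$.

These bounds count meta-iterations, not function evaluations. The best constant in the bound $E_n\le A/n$ lies between $9/16$ and $1$, and we have not determined it. We also do not know whether an analogue of Theorem 4.1 holds for $m\ge3$.

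## Appendix A. Sharpness of the biobjective results

The examples use one gluing operation. Let $D^L,D^R\subset[0,1]^2$ be compact down-sets, let $\beta,\beta'\in(0,1)$, and put
$$T^L(z)=\big((1-\beta)z_1,\ 1+\beta z_2\big),\qquad T^R(z)=\big(1+\beta'z_1,\ (1-\beta')z_2\big).$$
Let $D$ be the smallest down-set containing $(1,1)$, $T^L(D^L)$ and $T^R(D^R)$.

Every point of the last two sets has a product of coordinates below one. The first greedy point is therefore $(1,1)$. The two resulting gap regions are the images of the positive parts of $D^L$ and $D^R$, with areas multiplied by $\beta(1-\beta)$ and $\beta'(1-\beta')$. The improvements of $D$ thus consist of $1$ and the correspondingly scaled improvements of $D^L$ and $D^R$. In the examples below, each nonempty gap region has a unique maximizer, so the improvements do not depend on how ties are broken.

**Proposition A.1.** *For all $k\ge2$ and $\varepsilon>0$, there is a front with $2k-1$ points on which $0<E_k^*\le\varepsilon E_{2k-2}$.*

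*Proof.* We show by induction on $k\ge1$ that, for every $\varepsilon>0$, there is a down-set in $[0,1]^2$ generated by $2k-1$ positive maximal points with the following property. If $\mu$ is its smallest positive greedy improvement, then some set $P$ of $k$ points, one of which has second coordinate $1$, has gap at most $\varepsilon\mu$.

For $k=1$, take the unit square. For the induction step, let $D^R$, $P$ and $\mu\le1$ be given for $k$ and $\varepsilon/2$. Glue $D^R$ to $D^L=[0,1]^2$ with $\beta'=\beta$. The new set has $2k+1$ maximal points, and its smallest positive improvement is $\mu'=\beta(1-\beta)\mu$.

The set $P'=\{T^L(1,1)\}\cup T^R(P)$ covers the left gap region. It leaves an area of at most $\varepsilon\mu'/2$ uncovered in the right one. It also covers the unit square, except possibly for $(1-\beta,1]^2$. Its gap is thus at most $\varepsilon\mu'/2+\beta^2$, which is at most $\varepsilon\mu'$ for small $\beta$. Dividing both coordinates by $1+\beta$ completes the induction.

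On such a front, a greedy sequence picks the $2k-1$ maximal points one by one. Hence $E_{2k-2}=\delta_{2k-1}=\mu$. For $k\ge2$, no $k$ points cover all the maximal points, so $E_k^*>0$. ∎

**Proposition A.2.** *For the triangle $D=\{z\ge0:z_1+z_2\le1\}$, we have $A=M=1$, $\liminf nE_n=1/2$ and $\limsup nE_n=9/16$. For every $\varepsilon>0$, there is a front with $M>0$ on which all limit points of $nE_n/M^2$ are within $\varepsilon$ of $1/(4\ln^22)$.*

*Proof.* On the triangle, each greedy point bisects an interval. The improvements are $4^{-j-1}$ with multiplicity $2^j$, for $j\ge0$. Hence $(n+1)E_n=1/2$ when $n+1=2^j$, and $(n+1)E_n=9/16$ when $n+1=3\cdot2^j$. Together with (4.5), this proves the first statement.

If all areas of the triangle are multiplied by $\mu^2$, then $M=\mu$. Summing the improvements gives, for small $t$,
$$\Lambda(t)=\mu\sqrt t\,\chi(\mu/\sqrt t)-t .$$
The two area factors in the gluing operation can have any prescribed ratio. By repeated gluing and rescaling, for any positive $\mu_1,\dots,\mu_p$ we therefore obtain a front whose improvements are, apart from finitely many, those of triangles with these parameters. For this front,
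$$M=\sum_i\mu_i,\qquad W(t)=\sum_i\mu_i\,\chi(\mu_i/\sqrt t)+O(\sqrt t).$$

Let the list $(\mu_i)$ contain the value $2^{j/q}$ exactly $\lfloor K2^{-j/q}\rfloor$ times, for $1\le j\le q$. As $K\to\infty$, the quantity $M^{-1}\sum_i\mu_i\chi(\mu_i/\sqrt t)$ tends to $q^{-1}\sum_j\chi(2^{j/q}/\sqrt t)$, uniformly in $t$. This is a Riemann sum for the mean of $\chi\circ\exp$ over one period, so it tends to $1/\ln2$ as $q\to\infty$, again uniformly in $t$.

We can thus make $W(t)/M$ arbitrarily close to $1/\ln2$ for all small $t$. Formula (4.1) gives the second statement. ∎
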